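\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{One Key Length Suffices for the $p_1^{-1}$ Problem\\ in Locality-Sensitive Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Locality-Sensitive Hash (LSH) family makes near points collide with probability at least $p_1$ and far points with probability at most $p_2$.
The Indyk--Motwani algorithm turns such a family into a near neighbour data structure with query time $\tilde O(n^\rho/p_1)$, where $\rho=\frac{\log 1/p_1}{\log 1/p_2}$.
Ahle (2020) lowered this to $\tilde O(n^\rho/p_1^{1-\rho})$, with the same saving in space.
His proof mixes tables of two key lengths and bounds their number through three analytic lemmas.

We show that the original algorithm already achieves these bounds if its key length is chosen as though there were only $np_1$ points.
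Beyond the textbook analysis, the proof needs only $\kappa\le\lceil\kappa\rceil\le\kappa+1$.
It also removes the hypothesis $p_2>1/n$.
\end{abstract}

\section{Introduction}

Locality-Sensitive Hashing (LSH)~\cite{IM} is a general method for the $(r_1,r_2)$-near neighbour problem.
Here we must preprocess a set $X$ of $n$ points so that, whenever a query $q$ is within distance $r_1$ of $X$, we can return a point of $X$ at distance less than $r_2$ from $q$.

Call two points \emph{near} if their distance is at most $r_1$, and \emph{far} if it is at least $r_2$.
A distribution $H$ over functions is \emph{$(r_1,r_2,p_1,p_2)$-sensitive}, for $0<p_2<p_1<1$, if $\Pr_{h\sim H}[h(x)=h(y)]$ is at least $p_1$ for near pairs and at most $p_2$ for far pairs.
Throughout, $\rho=\frac{\log 1/p_1}{\log 1/p_2}$, so that $p_1=p_2^\rho$.

The classical algorithm uses keys made of $K=\lceil\frac{\log n}{\log 1/p_2}\rceil$ hash values.
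Because of the rounding, it may need about $n^\rho/p_1$ tables, which for small $p_1$ can exceed $n$.
Ahle~\cite{Ahle} replaced this quantity, in both the time and the space bound, by
\[
   T=n^\rho p_1^{\rho-1},
\]
which is below $n$ whenever $p_1>1/n$.

We give a short proof of his theorem. The starting point is to write
\[
   T=(np_1)^\rho/p_1 .
\]
\emph{This is the classical bound for $np_1$ points.}
So we take the classical parameters for $np_1$ points, and insert all $n$ points anyway.
The query's bucket may now hold up to $1/p_1$ far points in expectation, rather than one.
One might fear paying $1/p_1$ twice, once for the rounding and once for the fuller buckets.
But lengthening the keys empties the buckets faster than it adds tables, so rounding up never increases the bound on the total number of far points.

As an illustration, take the MinHash example of~\cite{Ahle}, where $p_1=n^{-1/4}$, $p_2=n^{-3/10}$ and $T=n^{7/8}$.
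The classical key length is $4$ and requires $\Theta(n)$ tables.
Ours is $3$, which gives $O(n^{3/4})$ tables and $O(n^{17/20})$ far points per query in expectation.

\subsection{Related Work}

The only earlier proof of the theorem that we know of is Ahle's~\cite{Ahle}.
It combines ``High-Low'' tables of key lengths $K-1$ and $K$, in proportions found by solving a linear system that equates the number of far points with the number of tables.
The solution is maximized over the rounding error by log-concavity, rewritten as a Kullback--Leibler divergence, and then estimated using two more lemmas.
We bound the two numbers separately instead of making them equal, and all of these steps disappear.

The data structure and the probabilistic argument in Section~\ref{sec:prelim}, including the cut-off on the number of points examined, are due to Indyk and Motwani~\cite{IM}.
For the factor $1/p_1$ caused by rounding, see also~\cite{HIM,OWZ,Christiani}.

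Shorter keys with fuller buckets are an old idea too.
Gionis, Indyk and Motwani~\cite{GIM} use key length $\log_{1/p_2}(n/B)$ for buckets of size $B$.
Ahle, Aum\"uller and Pagh~\cite{AAP} use such lengths with $B$ the output size of a range query, and choose the cheapest length at query time.
What we add is the choice $B=1/p_1$, and the observation that it yields the theorem of~\cite{Ahle}.

\section{Preliminaries}\label{sec:prelim}

We first recall the Indyk--Motwani algorithm and its analysis, leaving three positive integers free: the key length $k$, the number of tables $L$, and a cut-off $M$.

Draw functions $h_{i,j}\sim H$ independently for $1\le i\le L$ and $1\le j\le k$.
Table $i$ stores a reference to each $x\in X$ under the key $(h_{i,1}(x),\dots,h_{i,k}(x))$.
A query $q$ scans its own bucket in each table and returns the first point it meets at distance less than $r_2$.
It returns nothing if the buckets run out, or as soon as it has met $M$ points far from $q$, counted with repetition.

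We use the cost model of~\cite{Ahle}.
Hash evaluations and distance computations take constant time, looking up a key takes time $O(k)$, and a table takes space $O(n)$.
As in that paper, the classical key length $K$ is counted as $O(\log n)$.%
\footnote{This is literally true when $p_2$ is bounded away from $1$.
If $p_2\to1$, the factor $\log n$ in the query time must be read as $K$, both in~\cite{Ahle} and here; see the Appendix.
Our proof gives time $O(TK)$ for every $p_2$.}
For each fixed query the algorithm has the following guarantees.
\begin{itemize}
   \item Query time: $O(Lk+M)$.
   \item Space: $O(nL)$, in addition to $X$ itself.
   \item Failure probability: at most $\exp(-Lp_1^k)+Lnp_2^k/M$.
\end{itemize}

Only the last item needs an argument.
A returned point is always a valid answer, so we may assume that some $x\in X$ is near $q$.
The probability that $x$ shares a bucket with $q$ in none of the tables is at most $(1-p_1^k)^L\le\exp(-Lp_1^k)$.
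The $L$ buckets of $q$ contain at most $Lnp_2^k$ far points in expectation, counted with repetition.
By Markov's inequality they contain $M$ or more with probability at most $Lnp_2^k/M$.
If neither event occurs, the scan is not cut off, and it succeeds at the latest on reaching $x$.

\section{LSH with Fuller Buckets}

We take the shortest keys for which $np_2^k\le 1/p_1$, where the classical choice asks for $np_2^k\le1$.
This gives Theorem~1 of~\cite{Ahle}, without its assumption that $p_2>1/n$.

\begin{theorem}\label{thm:main}
   Given an $(r_1,r_2,p_1,p_2)$-sensitive family with $p_1>1/n$, the $(r_1,r_2)$-near neighbour problem on $n$ points can be solved with
   \begin{itemize}
      \item query time $O(n^\rho p_1^{\rho-1}\log n)$,
      \item space $O(n^{1+\rho}p_1^{\rho-1})$, in addition to the points themselves, and
      \item success probability at least $99\%$.
   \end{itemize}
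\end{theorem}

\begin{proof}
   Let $\kappa=\frac{\log(np_1)}{\log 1/p_2}>0$ and $k=\lceil\kappa\rceil$, so that $1\le k\le K$.
   Then $p_2^{-\kappa}=np_1$, and hence $p_1^{-\kappa}=(np_1)^\rho$.
   Using $k\le\kappa+1$ in the first line, and $k\ge\kappa$ with $p_2<p_1$ in the second, we get
   \begin{align}
      p_1^{-k} &\le p_1^{-\kappa-1}=(np_1)^\rho/p_1=T, \label{eq:tables}\\
      n(p_2/p_1)^k &\le n(p_2/p_1)^\kappa=(np_1)^\rho/p_1=T. \label{eq:far}
   \end{align}
   Run the algorithm of Section~\ref{sec:prelim} with $L=\lceil 6p_1^{-k}\rceil\le7p_1^{-k}$ and $M=\lceil1000\,T\rceil$.
   By~\eqref{eq:tables} we have $L\le7T$, so the space is $O(nT)$ and the query time is $O(TK)=O(T\log n)$.
   By~\eqref{eq:far} we have $Lnp_2^k\le7T$, so the failure probability is at most $e^{-6}+0.007<0.01$.
\end{proof}

Since $\kappa=\frac{\log n}{\log 1/p_2}-\rho$, an implementation only needs a new rounding rule:
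round $\frac{\log n}{\log 1/p_2}$ down if its fractional part is at most $\rho$, and up otherwise.

\begin{thebibliography}{9}

\bibitem{Ahle}
Ahle, T.D.: On the problem of $p_1^{-1}$ in locality-sensitive hashing.
arXiv:2005.12065 (2020)

\bibitem{AAP}
Ahle, T.D., Aum\"uller, M., Pagh, R.: Parameter-free locality sensitive hashing for spherical range reporting.
In: SODA, pp. 239--256 (2017)

\bibitem{Christiani}
Christiani, T.: Fast locality-sensitive hashing frameworks for approximate near neighbor search.
In: SISAP, pp. 3--17 (2019)

\bibitem{GIM}
Gionis, A., Indyk, P., Motwani, R.: Similarity search in high dimensions via hashing.
In: VLDB, pp. 518--529 (1999)

\bibitem{HIM}
Har-Peled, S., Indyk, P., Motwani, R.: Approximate nearest neighbor: towards removing the curse of dimensionality.
Theory of Computing 8, 321--350 (2012)

\bibitem{IM}
Indyk, P., Motwani, R.: Approximate nearest neighbors: towards removing the curse of dimensionality.
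In: STOC, pp. 604--613 (1998)

\bibitem{OWZ}
O'Donnell, R., Wu, Y., Zhou, Y.: Optimal lower bounds for locality sensitive hashing (except when $q$ is tiny).
arXiv:0912.0250 (2009)

\end{thebibliography}

\appendix
\section{Appendix}

Theorem~\ref{thm:main} uses nothing from this appendix, which only completes the comparison with~\cite{Ahle}.

\paragraph{Mixing key lengths saves at most a constant factor.}
For favourable values of $n$, High-Low tables do better than the bound $T$.
The next lemma shows that our single key length does equally well, up to a constant factor.
Think of $a_j$ as the number of tables of key length $j$, and put
\[
   W(j)=\max\{p_1^{-j},\; n(p_2/p_1)^j\}.
\]

\begin{lemma}
   Let $k$ be as in the proof of Theorem~\ref{thm:main}.
   If $a_0,a_1,\ldots\ge0$ satisfy $\sum_j a_jp_1^j\ge1$, then $\sum_j a_j(1+np_2^j)\ge W(k)$.
\end{lemma}

\begin{proof}
   If $j>k$, then $j\ge\kappa+1$ and so $p_1^{-j}\ge T$.
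   If $j<k$, then $j<\kappa$ and so $n(p_2/p_1)^j\ge T$.
   As $W(k)\le T$ by \eqref{eq:tables} and \eqref{eq:far}, the integer $k$ minimizes $W$.
   Therefore
   \[
      \sum_j a_j(1+np_2^j)\ge\sum_j a_jp_1^j\,W(j)\ge W(k). \qedhere
   \]
\end{proof}

The table counts $a$ and $b$ of~\cite{Ahle} are defined by $ap_1^{K-1}+bp_1^K=1$ and $n(ap_2^{K-1}+bp_2^K)=a+b$.
The lemma thus gives $W(k)\le2(a+b)$.
The proof of Theorem~\ref{thm:main} uses $T$ only as an upper bound on $W(k)$.
With the cut-off $M=\lceil1000\,W(k)\rceil$ it therefore gives query time $O((a+b)K)$ and space $O((a+b)n)$.

\paragraph{The factor $\log n$ when $p_2\to1$.}
In this regime the factor $K$ cannot be replaced by a literal $\log n$ by any algorithm that, like ours and that of~\cite{Ahle}, sees the query only through hash values and distances to data points.

To see this, let $X=\{e_1,\dots,e_n\}$ be the unit vectors of the Hamming cube $\{0,1\}^n$, with $n\ge4$, and let $H$ sample a uniformly random coordinate.
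This family is $(1,2,1-\frac1n,1-\frac2n)$-sensitive.
Since $p_1^2\ge p_2$, we have $\rho\le\frac12$ and $T=O(\sqrt n)$.
Now let $q=e_i$ for a uniformly random $i$, so that $e_i$ is the only valid answer.
Each hash evaluation or distance computation reveals only whether $i$ equals one particular index.
After $t$ such operations the success probability is at most $(t+1)/n$, so $\Omega(n)$ operations are needed.

\end{document}
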